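\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\Kc}{\mathcal K}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Wc}{\mathcal W}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tpl}{Tpl}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the maximum entropy property\\ of the second-order TC and DC kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In regularized system identification, prior knowledge about an impulse response is expressed by a kernel. Zorzi introduced second-order versions, TC2 and DC2, of the tuned-correlated and diagonal-correlated kernels. He factorized their inverses in closed form and proved that each kernel matrix is the maximum entropy extension of its five central diagonals. We give a short, self-contained proof. The kernels are covariances of an autoregression running backward in time, so Gram--Schmidt orthogonalization started from the last coefficient returns the driving noise. This exhibits a banded Cholesky factor of the inverse, and the maximum entropy property, with uniqueness, follows from the inequality of arithmetic and geometric means. No matrix completion theory is needed, and the same proof covers the kernels of every order.
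\end{abstract}

\section{Introduction}\label{sec:intro}

Kernel-based methods estimate the impulse response of a linear system by assigning it a Gaussian prior, whose covariance describes its decay and smoothness, see \cite{PD10,COL12}. Two standard choices are the tuned-correlated (TC) and the diagonal-correlated (DC) kernel. Both solve a maximum entropy completion problem in the sense of Dempster \cite{Dem72}, and both have an inverse with an explicit bidiagonal Cholesky factor, which makes the marginal likelihood cheaper to evaluate, see \cite{Car14,CCL17,CAC16}.

Building on the filter-based approach of \cite{MSS17}, Zorzi \cite{Zor} defined the smoother kernels TC2 and DC2 and extended these properties to them. His main theorem \cite[Theorems 6.1 and 6.2]{Zor} states that each of the two kernel matrices has the largest determinant among the positive definite matrices which share its five central diagonals. The proof has two stages, each carried out once per kernel. First, the inverse is factorized by comparing the kernel with a truncated series and matching the remainder with a correction in three unknowns. Then, as in \cite{CCL17}, the existence and uniqueness theorem of \cite{DG81} and the recursive description of the optimum in \cite{GGK93} are invoked, and every entry outside the band is checked against the one-step extension formula.

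Our purpose is to replace both stages with one observation: the filter which defines the kernel turns $g_s,g_{s+1},g_{s+2}$ into a variable orthogonal to all the coefficients $g_t$ with $t>s$. The filter is therefore, up to scaling, a column of the Cholesky factor of the inverse. The proof of the theorem consists of Lemma \ref{lem:ar}, Proposition \ref{prop:chol} and the inequality (\ref{eq:amgm}), while Proposition \ref{prop:entries} identifies the entries of the kernels. Only definitions are taken from \cite{Zor}.

The tools are classical, and our contribution is to apply them directly to these kernels. The closest earlier argument is that of Chen et al.\ \cite{CAC16} for the first-order TC kernel. They write the process as a tail sum of independent variables and constrain the variances of its increments; they use a time change to the Wiener process and appeal to band extension theory for uniqueness. Lemma \ref{lem:ar} generalizes their representation. Markov kernels with banded inverse are constructed in \cite[Section 4.5]{Che18}. Reading the Cholesky factor of an inverse covariance as a list of regressions is standard, see e.g.\ \cite{Pou99}. Our last step is the usual proof of Hadamard's inequality, applied after whitening. It is a matrix counterpart of the proof of Burg's theorem in \cite{CC84}, and it reproves the instance we need of the principle, due to \cite{Dem72}, that an extension with banded inverse has maximum entropy.

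Section \ref{sec:filter} contains the backward recursion, and Section \ref{sec:second} specializes it to TC2 and DC2. The Cholesky factor and the main theorem are obtained in Section \ref{sec:chol}. Section \ref{sec:high} collects the consequences for higher orders, and Section \ref{sec:conc} concludes.

{\em Notation}. We write $\Sc_T$ for the set of real symmetric positive definite $T\times T$ matrices and $[K]_{t,s}$ for the $(t,s)$ entry of $K$. The matrices $\Kc,\Fc,\Dc,\Wc$ are infinite, with indices starting from one. $\Tpl(v)$ is the lower triangular Toeplitz matrix with first column $v$. The Cholesky factor of $P\in\Sc_T$ is the lower triangular matrix $L$ with positive diagonal such that $P=LL^\top$. Random variables have zero mean, and orthogonality refers to the inner product $\E[uv]$. Results of \cite{Zor} are quoted from its arXiv version.

\section{Filter-based kernels}\label{sec:filter}

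Fix $0<\beta<1$, $\kappa>0$, an integer $m\ge1$ and a real polynomial
\[
a(z)=a_0+a_1z+\dots+a_mz^m,\qquad a_0=1,
\]
with no zeros in $|z|\le\sqrt\beta$. Write $1/a(z)=\sum_{j\ge0}x_jz^j$ and set $x_j=0$ for $j<0$. Then $x_0=1$ and $\sum_j\beta^{j/2}|x_j|<\infty$, so all the series below converge. The kernels of \cite{Zor} have the form
\[
\Kc=\kappa(\Fc\Dc\Fc^\top)^{-1}:=\kappa(\Fc^{-1})^\top\Dc^{-1}\Fc^{-1},
\]
where $\Fc=\Tpl(a_0,\dots,a_m,0,\dots)$ and $\Dc=\diag(\beta^{-1},\beta^{-2},\dots)$. Lower triangular Toeplitz matrices multiply like power series, so $\Fc^{-1}=\Tpl(x_0,x_1,\dots)$ and the definition reads
\begin{equation}\label{eq:K}
[\Kc]_{t,s}=\kappa\sum_{k\ge1}\beta^kx_{k-t}x_{k-s}.
\end{equation}
The kernel matrix $K$ is the leading $T\times T$ block of $\Kc$.

Let $w_1,w_2,\dots$ be independent Gaussian variables with $\E[w_k^2]=\kappa\beta^k$. By (\ref{eq:K}), $\Kc$ is the covariance of the process
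\begin{equation}\label{eq:g}
g_t=\sum_{k\ge1}x_{k-t}w_k=w_t+x_1w_{t+1}+x_2w_{t+2}+\cdots,
\end{equation}
where the sum is taken in mean square.

\begin{lemma}\label{lem:ar}
For every $s\ge1$,
\begin{equation}\label{eq:ar}
g_s+a_1g_{s+1}+\dots+a_mg_{s+m}=w_s,
\end{equation}
and $w_s$ is orthogonal to $g_t$ for all $t>s$.
\end{lemma}

\begin{proof}
The coefficient of $w_k$ on the left of (\ref{eq:ar}) is $\sum_ja_jx_{k-s-j}$, that is, the coefficient of $z^{k-s}$ in $a(z)\cdot1/a(z)=1$. If $t>s$, then $w_s$ does not occur in (\ref{eq:g}).
\end{proof}

\section{Second-order TC and DC kernels}\label{sec:second}

For $0\le\alpha\le1$, the DC2 kernel is (\ref{eq:K}) with $m=2$ and
\[
a(z)=(1-z)(1-\alpha z),\qquad \kappa=(1-\beta)(1-\alpha\beta)(1-\alpha^2\beta).
\]
The TC2 kernel is the case $\alpha=1$. Their entries, found in \cite[Propositions 3.2 and 4.2]{Zor}, are obtained by evaluating $1/a$ at two points.

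\begin{proposition}\label{prop:entries}
For $0\le\alpha<1$,
\begin{equation}\label{eq:DC2}
[\Kc_{DC2}]_{t,s}=\beta^{\max(t,s)}\,\frac{1-\alpha^2\beta-(1-\beta)\alpha^{|t-s|+1}}{1-\alpha}.
\end{equation}
Moreover,
\begin{equation}\label{eq:TC2}
[\Kc_{TC2}]_{t,s}=\beta^{\max(t,s)}\bigl(2\beta+(1-\beta)(1+|t-s|)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Here $x_j=1+\alpha+\dots+\alpha^j$. By symmetry we may take $n=t-s\ge0$. For $\alpha<1$,
\[
[\Kc]_{t,s}=\kappa\beta^t\sum_{j\ge0}\beta^jx_j\frac{1-\alpha^{j+n+1}}{1-\alpha}
=\frac{\beta^t}{1-\alpha}\left(\frac{\kappa}{a(\beta)}-\frac{\kappa\,\alpha^{n+1}}{a(\alpha\beta)}\right).
\]
This is (\ref{eq:DC2}), because $\kappa=(1-\alpha^2\beta)a(\beta)=(1-\beta)a(\alpha\beta)$. Since $0\le x_j\le j+1$ for $j\ge0$, the series (\ref{eq:K}) converges uniformly in $\alpha\in[0,1]$. Letting $\alpha\to1$ gives (\ref{eq:TC2}).
\end{proof}

\section{Cholesky factor of the inverse kernel}\label{sec:chol}

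\begin{proposition}\label{prop:chol}
For every kernel (\ref{eq:K}) and every $T\ge1$, we have $K\in\Sc_T$, and the Cholesky factor $L$ of $K^{-1}$ satisfies $[L]_{t,s}=0$ unless $s\le t\le s+m$.
\end{proposition}

\begin{proof}
Apply the Gram--Schmidt procedure in the order $g_T,g_{T-1},\dots,g_1$: let $\varepsilon_s$ be $g_s$ minus its orthogonal projection onto the span of $g_{s+1},\dots,g_T$, and let $d_s=\E[\varepsilon_s^2]$. We have $d_s>0$, since $\E[\varepsilon_sw_s]=\E[g_sw_s]=\kappa\beta^s$. Define a lower triangular matrix $L$, with diagonal entries $d_s^{-1/2}$, by
\begin{equation}\label{eq:L}
\frac{\varepsilon_s}{\sqrt{d_s}}=\sum_{t=s}^T[L]_{t,s}\,g_t .
\end{equation}
These variables are orthonormal, so $L^\top KL=I$. Hence $K\in\Sc_T$ and $K^{-1}=LL^\top$.

If $s\le T-m$, Lemma \ref{lem:ar} says that $g_s-w_s$ lies in the span of $g_{s+1},\dots,g_T$ and that $w_s$ is orthogonal to this span. Thus $\varepsilon_s=w_s$, and by (\ref{eq:ar}) only $g_s,\dots,g_{s+m}$ occur in (\ref{eq:L}). If $s>T-m$, the same is true because the sum stops at $T$.
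\end{proof}

This is all that the main theorem requires. One further projection gives the closed forms of \cite[Corollaries 6.1 and 6.2]{Zor}.

\begin{corollary}\label{cor:chol}
Let $K=K_{DC2}$ with $0\le\alpha\le1$ and $T\ge2$. From the diagonal downward, column $s$ of $L$ is $d_s^{-1/2}v_s$, where
\[
\begin{array}{lll}
v_s=(1,\,-1-\alpha,\,\alpha,\,0,\dots,0),& d_s=\kappa\beta^s,& s\le T-2,\\[6pt]
v_s=\Bigl(1,\,-\dfrac{1+\alpha}{1+\alpha\beta}\Bigr),& d_s=\beta^{T-1}\dfrac{(1-\beta)(1-\alpha^2\beta)}{1+\alpha\beta},& s=T-1,\\[10pt]
v_s=(1),& d_s=\beta^T(1+\alpha\beta),& s=T.
\end{array}
\]
Consequently,
\[
\det K_{DC2}=\beta^{T(T+1)/2}(1-\alpha\beta)^{T-2}(1-\beta)^{T-1}(1-\alpha^2\beta)^{T-1},
\]
and $\det K_{TC2}=\beta^{T(T+1)/2}(1-\beta)^{3T-4}$.
\end{corollary}

\begin{proof}
We have $\varepsilon_s=w_s$ for $s\le T-2$, and $\varepsilon_T=g_T$. By Proposition \ref{prop:entries},
\begin{equation}\label{eq:mom}
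\E[g_t^2]=\beta^t(1+\alpha\beta),\qquad \E[g_tg_{t+1}]=\beta^{t+1}(1+\alpha).
\end{equation}
Hence $\varepsilon_{T-1}=g_{T-1}-\frac{1+\alpha}{1+\alpha\beta}g_T$. Its variance is as stated because
\[
(1+\alpha\beta)^2-\beta(1+\alpha)^2=(1-\beta)(1-\alpha^2\beta).
\]
Finally, $\det K=(\det L)^{-2}=d_1\cdots d_T$.
\end{proof}

\subsection{Maximum entropy interpretation}

Up to an additive constant, a Gaussian vector with covariance $\Sigma$ has entropy $\frac12\log\det\Sigma$. This leads to the following problem.

\begin{problem}[Maximum entropy band extension]\label{pb}
Given numbers $c_{t,s}$ for $1\le t,s\le T$ with $|t-s|\le m$, maximize $\log\det\Sigma$ over the matrices $\Sigma\in\Sc_T$ such that $[\Sigma]_{t,s}=c_{t,s}$ whenever $|t-s|\le m$.
\end{problem}

\begin{theorem}\label{thm:main}
For every kernel (\ref{eq:K}) and every $T\ge1$, the matrix $K$ is the unique solution to Problem \ref{pb} with $c_{t,s}=[\Kc]_{t,s}$. In particular, for $m=2$ the unique solution is $K_{TC2}$ if $c_{t,s}$ is given by (\ref{eq:TC2}), and it is $K_{DC2}$ if $c_{t,s}$ is given by (\ref{eq:DC2}).
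\end{theorem}

\begin{proof}
By Proposition \ref{prop:chol}, $K$ is feasible. Let $\Sigma$ be any feasible matrix and put $M=L^\top\Sigma L\in\Sc_T$. Column $s$ of $L$ vanishes outside the rows $s,\dots,s+m$, and $\Sigma$ agrees with $K$ on every pair of such indices. Thus $[M]_{s,s}=[L^\top KL]_{s,s}=1$. The inequality of arithmetic and geometric means, applied to the eigenvalues of $M$, gives
\begin{equation}\label{eq:amgm}
\frac{\det\Sigma}{\det K}=\det M\le\left(\frac{\tr M}{T}\right)^T=1.
\end{equation}
Equality forces all the eigenvalues to be one, so $M=I=L^\top KL$ and $\Sigma=K$. The last assertion follows from Proposition \ref{prop:entries}.
\end{proof}

\begin{remark}
The second stage of the proof in \cite{Zor} could be shortened by quoting Dempster's principle. One would still have to show that the truncated matrix $K$ has a banded inverse, which is the work done in \cite[Propositions 6.1, 6.2, 7.2 and 7.4]{Zor}. The difficulty there is that truncation and inversion do not commute, so a boundary correction must be tracked. In Proposition \ref{prop:chol} the boundary affects only the last $m$ columns of a lower triangular matrix. These lie in the band whatever their entries are, so they need not be computed.
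\end{remark}

\section{Higher-order extensions}\label{sec:high}

The DC$\delta$ kernel of \cite[Section 7]{Zor} is (\ref{eq:K}) with $m=\delta$ and
\[
a(z)=(1-z)^{\delta-1}(1-\alpha z),\qquad 0\le\alpha\le1,
\]
and TC$\delta$ is the case $\alpha=1$. Replacing $a(z)$ with $a(-z)$ multiplies $x_j$ by $(-1)^j$ and $[\Kc]_{t,s}$ by $(-1)^{|t-s|}$, which gives the high-frequency kernels HC$\delta$ and HF$\delta$. None of these polynomials vanishes in $|z|<1$, so Theorem \ref{thm:main} applies as it stands.

\begin{corollary}
For every $\delta\ge1$, each of $K_{TC\delta}$, $K_{DC\delta}$, $K_{HF\delta}$ and $K_{HC\delta}$ is the unique maximum entropy extension of its entries with $|t-s|\le\delta$.
\end{corollary}

The block factorizations in \cite[Propositions 6.1, 6.2, 7.2 and 7.4]{Zor} were not needed above, but they too follow from Lemma \ref{lem:ar}.

\begin{proposition}
Let $T\ge m$ and let $F$ be the leading $T\times T$ block of $\Fc$. There is $B_T\in\Sc_m$ such that
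\[
K^{-1}=\kappa^{-1}F\diag\bigl(\beta^{-1},\dots,\beta^{-(T-m)},B_T\bigr)F^\top .
\]
For DC2 with $0\le\alpha\le1$,
\[
B_T=(1-\alpha\beta)\beta^{-T}
\begin{bmatrix}\beta(1+\alpha\beta)&\alpha\beta^2(1+\alpha)\\ \alpha\beta^2(1+\alpha)&\kappa+\alpha^2\beta^2(1+\alpha\beta)\end{bmatrix}.
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:ar}, the first $T-m$ components of $F^\top[\,g_1\ \dots\ g_T\,]^\top$ are $w_1,\dots,w_{T-m}$. The last $m$ are combinations of $g_{T-m+1},\dots,g_T$, so they are orthogonal to the first $T-m$. If $C$ denotes their covariance, then
\[
F^\top KF=\diag(\kappa\beta,\dots,\kappa\beta^{T-m},C).
\]
Inverting proves the first claim, with $B_T=\kappa C^{-1}$.

For DC2 the last two components are $g_{T-1}-(1+\alpha)g_T=w_{T-1}-\alpha g_{T+1}$ and $g_T$. By (\ref{eq:mom}),
\[
C=\beta^{T-1}\begin{bmatrix}\kappa+\alpha^2\beta^2(1+\alpha\beta)&-\alpha\beta^2(1+\alpha)\\ -\alpha\beta^2(1+\alpha)&\beta(1+\alpha\beta)\end{bmatrix}.
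\]
Since $\det F=1$, Corollary \ref{cor:chol} gives $\det C=d_{T-1}d_T=\kappa\beta^{2T-1}/(1-\alpha\beta)$, and the formula for $B_T$ follows.
\end{proof}

\begin{remark}
The frequency behavior can also be read from (\ref{eq:g}). The sequence $\xi_k=\beta^{-k/2}w_k$ is white noise of variance $\kappa$, so $\beta^{-t/2}g_t=\sum_{j\ge0}\beta^{j/2}x_j\xi_{t+j}$ is stationary. Hence $[\Kc]_{t,s}=\beta^{(t+s)/2}[\Wc]_{t,s}$ with $\Wc$ a stationary kernel, which is \cite[Theorem 8.1]{Zor}. The power spectral density of $\Wc$ is $\kappa/|a(\sqrt\beta\,e^{i\vartheta})|^2$.
\end{remark}

\section{Conclusions}\label{sec:conc}

The closed form Cholesky factor and the maximum entropy property of TC2 and DC2 both come from the backward recursion (\ref{eq:ar}). The recursion identifies the Gram--Schmidt residuals of the impulse response, and each residual involves only coefficients whose covariances are prescribed by the band. After whitening, every competing extension therefore has unit diagonal, and the identity is the only positive definite matrix with unit diagonal whose determinant is maximal. The argument does not depend on the order of the filter.

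\end{document}
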